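\documentclass{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}\newcommand{\cO}{\mathcal O}\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}\newcommand{\cC}{\mathcal C}\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\df}{\mathrm{def}}
\begin{document}
\title{The Price of a Universal Gradient Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universal gradient quantizer, such as RATQ, is fixed before optimization begins and sees only the current subgradient. For noisy oracles this restriction is known to cost essentially nothing. We determine its cost when a Lipschitz convex function on the $d$-dimensional unit ball is minimized to high accuracy $\eps$.

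For exact subgradients and $r$-bit messages, the optimal number of iterations is
\[
\Theta\Big(d\log\tfrac1\eps+\tfrac1r\,d^2\log^2\tfrac1\eps\Big),
\]
provided $d$ exceeds a constant, $\eps\le d^{-C}$ and $r\ge\log(d\log\frac1\eps)$. Thus no universal quantizer improves by more than a constant factor on writing each coordinate to $\log(1/\eps)$ binary places.

If the oracle may return subgradients with a tolerance well below $\eps$, the cost becomes exponential. Every universal quantizer then needs $d^{-O(1)}2^{-O(r/d)}\eps^{-2}$ iterations, whereas an adaptive quantizer with $O(d\log d)$ bits needs only $O(d\log(1/\eps))$. Both lower bounds allow shared randomness, time-varying encoders and $r$ bits of feedback per iteration.
\end{abstract}

\tableofcontents

\section{Introduction}
In quantized first order optimization, each subgradient reaches the optimizer as a message of $r$ bits. Mayekar and Tyagi~\cite{MT19} choose one quantizer in advance and apply it to every subgradient. For noisy oracles, they show that their quantizer RATQ with projected subgradient descent (PSGD) nearly attains the best tradeoff between precision and convergence rate.

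Noise alone limits the error after $T$ iterations to order $1/\sqrt T$, and so it can conceal a limitation of the quantizer. Without noise, cutting-plane methods reach accuracy $\eps$ in $O(d\log(1/\eps))$ iterations. We ask how much precision a quantizer chosen in advance needs to retain this rate, and what happens when it has less. We call such quantizers \emph{oblivious}. The class includes every fixed number format, with or without random rotation, dithering, hashing, or a dynamic range selected from the input.

\subsection{Prior work}
The gradient quantizers in~\cite{AGLTV17,SYKM17,MT19,MT20} are oblivious. Acharya, Canonne, Mayekar and Tyagi~\cite{ACMT21} asked whether it helps to choose the quantizer using earlier messages. For Lipschitz convex functions with noisy oracles they showed that it essentially does not. They also found a polynomial gain for a structured problem with coordinate sampling. We show that, for the ordinary Euclidean class, the gain can be exponential once statistical noise is absent.

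With exact subgradients, rounding to $O(\log(1/\eps))$ bits per coordinate and running a cutting-plane method takes about $d^2\log^2(1/\eps)$ bits in all~\cite{WS19,BJKM23}. Basu, Jiang, Kerger and Molinaro~\cite{BJKM23} describe the intuition that each of the $d\log(1/\eps)$ subgradients should cost $d\log(1/\eps)$ bits. This cannot hold for unrestricted adaptive quantizers. Rounding in the geometry of the current localization set, as done by Vempala, Wang and Woodruff~\cite{VWW20}, takes only $O(d\log d)$ bits per cut.

Known lower bounds concentrate on the dependence on $d$. Memory lower bounds~\cite{MSSV22} imply bounds for arbitrary one-bit queries~\cite{BJKM23}, and the recent bound of~\cite{MNS26} gives $\widetilde\Omega(d^{4/3})$ for randomized protocols in this way. Quadratic bounds are known for bit and inner-product queries in constrained problems~\cite{BKM25}, and nearly quadratic bounds for exact function values~\cite{Ker26,ZZQL26}. We know of no earlier lower bound for quantized subgradients with a second factor of $\log(1/\eps)$.

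\subsection{Our contributions}
Our main result, Theorem~\ref{t:exact}, shows that oblivious quantizers need $\Omega(d^2\log^2(1/\eps))$ bits even when the oracle is exact and deterministic. This matches the rounding scheme up to a constant factor in the range stated in the abstract. In particular, $\Theta(\log(1/\eps))$ bits per coordinate are necessary and sufficient to retain the cutting-plane rate.

An exact oracle allows the optimizer to repeat a query and read one subgradient in installments. Theorem~\ref{t:approx} shows that a small tolerance in the oracle removes this possibility. At any fixed precision, the $\eps^{-2}$ iteration count of PSGD with RATQ then has the best dependence on $\eps$ among oblivious quantizers, although adaptive quantizers converge exponentially fast.

\subsection{Remarks on techniques}
Our functions have a narrow valley in a random orientation. The useful part of a subgradient is its small component along the valley, and we add a much larger random component across it. The optimizer may learn the orientation, but the encoder does not know it. A second moment calculation shows that the distribution of a short message is then a smooth function of the useful component. This calculation is in the tradition of smoothness of random projections~\cite{PS00} and of sampling by random subspaces~\cite{KR11}.

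For an exact oracle the masking noise must be built into a fixed convex function, and three difficulties arise.
\begin{enumerate}
\item By locating the boundary between two affine pieces, the optimizer can learn the difference of their noise vectors. Lemma~\ref{l:game} shows that the signal stays hidden even when all local differences are disclosed. Its use of Cauchy--Schwarz resembles that in multiparty communication complexity~\cite{BNS92}.
\item By choosing a piece, the optimizer can pass instructions to the encoder through the subgradient itself. We therefore let only polynomially many pieces compete at a point, using discrete midpoint convexity~\cite{Mur03}, and give nearby pieces few possible coarse slopes.
\item A kink at a predictable location can be detected by comparing hashes of two nearby subgradients. A second random perturbation makes the informative kinks unpredictable.
\end{enumerate}
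As a result, each new neighborhood costs $\Omega(d\log(1/\eps))$ bits. Along the valley we place a version of the bisection instance of Nemirovski and Yudin~\cite{NY83}, analyzed as in~\cite{BGP17}, which requires $\Omega(d\log(1/\eps))$ neighborhoods.

\subsection{Organization}
Section~\ref{s:setup} gives the model, the upper bounds and a smoothing lemma. Sections~\ref{s:approx} and~\ref{s:exact} treat approximate and exact oracles, respectively. The main theorem is proved in Section~\ref{s:proof}, and routine proofs are collected in the appendix.

\section{The setup and preliminaries}\label{s:setup}
\subsection{Problem setup}
Let $\X$ be the Euclidean unit ball in $\R^d$ and let $f$ be convex and $1$-Lipschitz. Other radii and Lipschitz constants follow by scaling. We write $|\cdot|$ for the Euclidean norm, take $\log$ to base $2$, and set $\ell=\log(1/\eps)$ for $\eps\le1/2$. The symbols $c,C,d_0,n_0$ denote absolute positive constants. All maps are measurable.

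\begin{defn}[Oracles]
An \emph{exact oracle} is a fixed selection $g(x)\in\partial f(x)$ with $|g(x)|\le1$. An \emph{approximate oracle} returns, at each query $x\in\X$, a possibly random vector $g$ with $|g|\le1$ that always satisfies
\[
f(x')\ge f(x)+\ip{g}{x'-x}-\frac{\eps}{40d}\qquad\text{for all }x'\in\X.
\]
\end{defn}

\begin{defn}[Quantizers]
An \emph{$r$-bit quantizer with $b$ bits of feedback} is a random family of encoders $E_{\tau,j}:\R^d\to\{0,1\}^r$, for $\tau\in[T]$ and $j\in\{0,1\}^b$, drawn independently of the instance. The optimization protocol knows the whole family. At time $\tau$ it chooses $x_\tau\in\X$ and $j$, and receives $E_{\tau,j}(g_\tau)$, where $g_\tau$ is the oracle output at $x_\tau$. The quantizer is \emph{oblivious} if $b=0$. We write $b=\infty$ when the protocol may choose any encoder at each step.
\end{defn}

Every quantizer in the model of~\cite{MT19} is oblivious, since its decoder can be run by the protocol. As in that model, an encoder sees neither the query point, nor the function value, nor earlier subgradients.

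Let $T_0^*(\eps,r,b)$ be the least $T\ge1$ for which some quantizer and randomized protocol output an $\eps$-minimizer in $\X$ with probability at least $2/3$, for every $f$ and every exact oracle. Define $T^*(\eps,r,b)$ in the same way for approximate oracles. Then $T_0^*\le T^*$. By Markov's inequality, our lower bounds also apply to protocols with expected error $\eps/3$.

\subsection{A benchmark from prior results}
The next theorem adapts the schemes of~\cite{WS19,BJKM23,VWW20} to our model. We claim no novelty for it, and give a proof in Appendix~\ref{a:upper}.

\begin{thm}\label{t:upper}
For $d\ge2$:
\begin{enumerate}
\item $T^*(\eps,r,0)\le Cd\ell$ if $r\ge Cd\ell$;
\item $T_0^*(\eps,r,0)\le C(d\ell+d^2\ell^2/r)$ for every $r\ge1$;
\item $T^*(\eps,r,\infty)\le Cd\ell$ if $r\ge Cd\log d$.
\end{enumerate}
\end{thm}

\subsection{Quantizer outputs on a random subspace}
Fix integers $1\le n'\le n$. Let $\kappa:\R\to\R$ be the de la Vall\'ee Poussin kernel whose Fourier transform equals $1$ on $[-1,1]$, vanishes outside $[-2n-1,2n+1]$, and is linear in between. On $\R^{n'}$ put $\kappa_\rho(x)=\prod_i\rho^{-1}\kappa(x_i/\rho)$. Let $\gamma_s$ be the density of $N(0,s^2I)$, and let $\nu_\rho$ be the signed measure $\delta_0-\kappa_\rho$. The following facts are proved in Appendix~\ref{a:rest}.

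\begin{lem}\label{l:kernel}
\begin{enumerate}
\item We have $\|\kappa^{(j)}\|_1\le2(3n)^j$ and $\|\nu_\rho\|\le4$. If $|P|\le1$, then $\kappa_\rho*P$ is $(17n^2/\rho)$-Lipschitz with respect to $\|\cdot\|_\infty$.
\item For all $s>0$, $\|\nu_\rho*\gamma_s\|_1\le Cn\,e^{-s^2/(4\rho^2)}$.
\item There is a probability density $\mathsf Q=\mathsf Q_0*\gamma_{\rho/(100n^3)}$, with $\mathsf Q_0$ a probability density, such that $|\kappa_\rho(v-x)|\le15\,\mathsf Q(x)$ for all $x$ and all $\|v\|_\infty\le\rho/(24n^2)$.
\end{enumerate}
\end{lem}

The next lemma says that the probability of a message has almost no high-frequency dependence on a displacement away from a random subspace.

\begin{lem}[Smoothing]\label{l:smooth}
Let $n\ge n_0$ and let $A$ be an $n'\times n$ matrix of independent standard Gaussians. Fix $o,w\in\R^n$ and a function $\phi$ with values in $[0,1]$, and put
\[
p(v)=\int_{[0,1]^n}\phi\big(z,\,A(o+z)+v,\,Aw\big)\,dz.
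\]
Then $\E|(\nu_\rho*p)(v)|^2\le\rho^{n/4}$ for every $v\in\R^{n'}$ and $\rho\le n^{-2}$.
\end{lem}
\begin{proof}
Expand the square as an integral over $z,z'$. Given $Aw$ and $A(o+z)$, the vector $A(o+z')$ is Gaussian with covariance $s^2I$, where $s$ is the distance from $o+z'$ to the span of $w$ and $o+z$. The expected integrand is therefore at most $\min\{16,4\|\nu_\rho*\gamma_s\|_1\}$ in absolute value.

The projection of the unit cube on a plane has area at most $\pi n/4$. Hence the points $z'$ with $s\le\sqrt\rho$ have volume at most $n(2\sqrt\rho)^{n-2}$. The second moment is at most $16n(2\sqrt\rho)^{n-2}+4Cn\,e^{-1/(4\rho)}\le\rho^{n/4}$.
\end{proof}

\section{Main results for approximate oracles}\label{s:approx}
\subsection{A precision-dependent lower bound}
\begin{thm}\label{t:approx}
For $d\ge d_0$ and all $\eps,r,b$,
\[
T^*(\eps,r,b)\ \ge\ \frac{1}{d^{C}\,2^{C(r+b)/d}\,\eps^2}.
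\]
\end{thm}
\begin{proof}
Put $n=d-1$, $\Lambda=320d^3$ and $\lambda=4\Lambda d^3\eps$. We may assume $\lambda\le1/2$, since otherwise the bound is less than $1$.

\emph{The instance.} Write $x=(x',u)\in\R^n\times\R$. Draw $a\sim N(0,I_n)$ and a uniform sign $s$, and set $y=(x'+ua)/\lambda$. Let $\psi(t)=t^2/2$ on $[-3,3]$, extended by its tangent lines. Define
\[
F_s=\max\{su,\ \|y\|_\infty-1\}+\Lambda\sum_{j=1}^n\psi(y_j),\qquad f_s=4d\eps F_s.
\]
A slope $(w,v)$ for $F_s$ in the variables $(y,u)$ corresponds to the slope
\begin{equation}\label{e:slope1}
(\Lambda d^2)^{-1}\big(w,\ \ip aw+\lambda v\big)
\end{equation}
for $f_s$ in the variable $x$.

If $\|y\|_\infty>2$, the oracle returns an exact subgradient that does not depend on $s$. Otherwise it returns~\eqref{e:slope1} with
\[
w=\lfloor\Lambda y\rfloor+z,\qquad v=s\cdot\mathbf 1\{su\ge\|y\|_\infty-1\},
\]
where $z$ is a fresh uniform point of $[0,1]^n$. The maximum in $F_s$ has a subgradient $(w_0,v)$ with $\|w_0\|_\infty\le1$, so $\|w-w_0-\Lambda y\|_\infty\le2$. A slope error of at most $2$ in $\Lambda\psi$ costs at most $2/\Lambda$ in the subgradient inequality. The tolerance for $f_s$ is thus at most $4d\eps\cdot2n/\Lambda\le\eps/(40d)$.

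We condition on $|a|\le d$, an event of probability at least $1/2$. All slopes~\eqref{e:slope1} then have norm at most $1$. The point with $y=0$ and $u=-s/(2d)$ lies in $\X$ and has $f_s=-2\eps$. Since $f_s\ge0$ whenever $su\ge0$, an $\eps$-minimizer determines $s$. By averaging, we may take the protocol and the encoders to be deterministic.

\emph{Smoothness of the messages.} Fix an encoder and a value $o$ of $\lfloor\Lambda y\rfloor$. Let $p_M(t)$ be the probability of message $M$ when $\lambda v$ in~\eqref{e:slope1} is replaced by $t$. Expectations below are over the unconditioned $a$.

Put $\rho_0=(5\Lambda\,2^{(r+b)/n})^{-10}$, and for $\rho=2^{-i}\rho_0$ let $D_\rho=(\kappa_{\rho/2}-\kappa_\rho)*p_M$. Lemma~\ref{l:smooth} with $n'=1$ gives $\E|D_\rho(t)|\le2\rho^{n/8}$. Also $D_\rho=\kappa_{\rho/(6n)}*D_\rho$, so
\[
\E|D_\rho^{(j)}(t)|\le4(18n^2/\rho)^j\rho^{n/8}.
\]
Using $\sup_{[-1,1]}|g|\le\int_{-1}^1(|g|+|g'|)$, we get $\E\|D_\rho\|_{C^2[-1,1]}\le\rho^{n/10}$.

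Consequently $\kappa_\rho*p_M$ converges almost surely in $C^2[-1,1]$ to a function $\tilde p_M$. By Lemma~\ref{l:smooth}, almost surely $\tilde p_M=p_M$ at every rational point of $[-1,1]$ and at $\pm\lambda$. In particular $\tilde p_M\ge0$ and $\sum_M\tilde p_M=1$.

Let $G_M=\sup_{[-1,1]}|\tilde p_M''|$. At a given time there are at most $2^{r+b}(5\Lambda)^n=\rho_0^{-n/10}$ choices of an encoder, an offset $o$ and a message. Hence
\begin{equation}\label{e:curv}
\E\max_{\text{encoder},\,o}\sum_MG_M\le2\big(\|\kappa_{\rho_0}''\|_1+\|\kappa_{\rho_0}'''\|_1\big)+2\le8(3n/\rho_0)^3+2.
\end{equation}

\emph{The testing bound.} We use Glaeser's argument for square roots~\cite{Gla63}. For $|t|\le1/2$ and $0\le\xi\le1/2$, nonnegativity gives
\[
0\le\tilde p_M(t)-|\tilde p_M'(t)|\xi+G_M\xi^2/2.
\]
Taking $\xi^2=2\tilde p_M/(G_M+8\tilde p_M)$ yields $((\sqrt{\tilde p_M})')^2\le G_M/2+4\tilde p_M$. Zeros are handled by adding a positive constant and letting it vanish. Thus, for $t,t'\in\{0,\pm\lambda\}$,
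\[
\tfrac12\sum_M\Big(\sqrt{p_M(t)}-\sqrt{p_M(t')}\Big)^2\le\lambda^2\Big(8+\sum_MG_M\Big).
\]
Let $H_\tau(a)$ be the maximum of the right side over the encoders and offsets available at time $\tau$. For fixed $a$, the transcripts under $s=\pm1$ have Hellinger affinity at least $1-\sum_\tau H_\tau$. Their total variation distance is therefore at most $(2\sum_\tau H_\tau)^{1/2}$. Success probability $2/3$ requires $\sum_\tau\E H_\tau\ge1/36$, and~\eqref{e:curv} completes the proof.
\end{proof}

\subsection{Comparison with RATQ and with adaptive quantizers}
The analysis of PSGD with RATQ~\cite[Corollary 3.4]{MT19} applies to an approximate oracle, with the tolerance added to the error. It gives $O(\eps^{-2})$ iterations at a precision below $Cd\log d$. Together with Theorems~\ref{t:upper} and~\ref{t:approx}, this gives an exponential separation.

\begin{cor}
Fix $d\ge d_0$ and $r\ge Cd\log d$. As $\eps\to0$,
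\[
T^*(\eps,r,0)=\Theta(\eps^{-2}),\qquad T^*(\eps,r,\infty)=O(\log(1/\eps)).
\]
\end{cor}

\begin{rem}
For $\eps\le d^{-C}$ there is a threshold in the precision of oblivious quantizers. With $r\ge Cd\ell$ they need only $O(d\ell)$ iterations, and with $r\le cd\ell$ they need at least $\eps^{-1.9}$.
\end{rem}

\section{Main results for exact oracles}\label{s:exact}
\subsection{The tradeoff between precision and iterations}
\begin{thm}\label{t:exact}
For $d\ge d_0$, $\eps\le d^{-C}$ and all $r,b$,
\[
T_0^*(\eps,r,b)\ \ge\ c\left(d\ell+\frac{d^2\ell^2}{r+b+\log(d\ell)}\right).
\]
\end{thm}

Combining this with Theorem~\ref{t:upper} gives the following characterization.

\begin{cor}\label{c:tight}
If in addition $r\ge\log(d\ell)$ and $b\le r$, then $T_0^*(\eps,r,b)=\Theta(d\ell+d^2\ell^2/r)$.
\end{cor}

\begin{rem}
Feedback covers many adaptive schemes. The protocol may tune a scale, select a format, or ask for any one of the first $\mathrm{poly}(d\ell)$ binary digits of any coordinate. In the last case it needs $\Omega(d^2\ell^2/\log(d\ell))$ digits.
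\end{rem}

\begin{rem}
For $r<\log(d\ell)$, our bounds for oblivious quantizers differ by a factor of $\log(d\ell)/r$. We have not optimized the constants, and the exponent $C$ is large. We also make no claim about encoders that see function values or remember earlier subgradients.
\end{rem}

\subsection{The hard instances}\label{ss:instance}
\paragraph{Choice of parameters.}
Let $n=\lfloor d/2\rfloor$. If $d$ is odd, our functions ignore the last coordinate. Put
\[
S=(d\ell)^2,\quad K=\Big\lfloor\frac{\ell}{4\cdot70101}\Big\rfloor,\quad \eta=16^{-K},\quad W=\eta^{-33},\quad\theta=\eta^{10^4},\quad\lambda=\theta^7.
\]
Then $\eps\le\eta^{70101}=\lambda W^{-3}\eta^2$. We take $C$ large enough that $\eta\le S^{-100}$.

\paragraph{The core function.}
A \emph{node} is a pair $(i,\sigma)$ with $i\in[n]$ and $\sigma\in\{\pm1\}^k$, where $1\le k\le K$ is its level. Put $c(\sigma)=\sum_j\sigma_j4^{-j}$ and define the value of the node at $u\in\R^n$ by
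\[
V_{i,\sigma}(u)=4^{-k}|u_i-c(\sigma)|-\tfrac25\,16^{-k}+\upsilon_{i,\sigma},
\]
with independent offsets $\upsilon_{i,\sigma}$ uniform on $[0,\eta/10]$. Draw independent uniform strings $s_1,\dots,s_n\in\{\pm1\}^K$. A node $(i,\sigma)$ is \emph{present} if $\sigma$ is a prefix of $s_i$. Let $h$ be the maximum of the values of the present nodes.

At $u^*=(c(s_i))_i$, a present node of level $k<K$ has value at most $-16^{-k}/15+\eta/10$. Considering also level $K$, we obtain
\begin{equation}\label{e:core}
h(u^*)\le-0.3\eta,\qquad\text{and}\qquad h(u)\le0\ \Longrightarrow\ \|u-u^*\|_\infty<4^{-K}.
\end{equation}

\paragraph{Small cells with few competitors.}
For $k\in\Z^{n+1}$ and $p\in\R^{n+1}$, let
\[
q(k)=\tfrac12\sum_jk_j^2+\tfrac12\sum_{j<j'}(k_j-k_{j'})^2,\qquad a_k(p)=\ip kp-q(k),\qquad a(p)=\max_ka_k(p).
\]
Write $\df_k(p)=a(p)-a_k(p)$ and $\cC(p)=\{k:\df_k(p)<1/2\}$. The next lemma is proved in Appendix~\ref{a:rest}.

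\begin{lem}\label{l:cells}
We have $|\cC(p)|\le n+2$, $0\le a(p)\le|p|^2/2$ and $|k-k'|\le|\nabla q(k)-\nabla q(k')|$. Also,
\[
\|p-\nabla q(k)\|_\infty\le\df_k(p)+(n+1)/2.
\]
In particular, $\cC(p)$ and $\cC(p')$ are disjoint if $\|p-p'\|_\infty>2(n+1)$.
\end{lem}

\paragraph{Hiding the kinks.}
For $p=(u,t)\in\R^n\times\R$, put $H(p)=\max\{h(u),\,2d^2t-1\}$. This is a maximum of $2nK+1$ affine functions $l$. With independent $\alpha_{l,k}$ uniform on $[0,1/4]$, define
\[
\tilde H(p)=\max_{l,\ |k|\le\eta^{-5}}\big\{l(p)+\eta^{11}\big(a_k(\eta^{-4}p)+\alpha_{l,k}\big)\big\}.
\]
The slope of each affine piece of $\tilde H$ has $\ell_1$ norm at most $3d^2$.

\paragraph{Masking the slopes.}
Let $\Pi(u,t)=(\eta^{-12}u,\eta^{-29}t)$, and let $t_k$ be the last coordinate of $\nabla q(k)$. For $y\in\R^n$ we use signed indices $i\in\{\pm1,\dots,\pm n\}$, with $y_{-i}=-y_i$ and $e_{-i}=-e_i$. For each such $i$ and each $|k|\le\eta^{-30}$, put
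\[
F_{i,k}(u,y)=Wy_i+\tilde H(u,y_i)+\eta^{27}\Big[a_k(\Pi(u,y_i))+\beta_{i,k}+\zeta_{i,k}(\eta^{-29}y_i-t_k)+\eta\ip{z_{i,k}}y\Big].
\]
The \emph{mask variables} $\beta_{i,k},\zeta_{i,k}\in[0,\eta]$ and $z_{i,k}\in[0,1]^n$ are uniform and independent. Let
\[
F(u,y)=\max\Big\{\max_{i,k}F_{i,k}(u,y),\ W^2(\|y\|_\infty-3)\Big\}.
\]
We call the second term the \emph{outer term}.

Finally, draw an $n\times n$ standard Gaussian matrix $A$. For $x=(x',x'')\in\R^n\times\R^n$, set
\[
u=d^2x'',\qquad y=(x'+A^{\sf T}x'')/\lambda,\qquad f(x)=\lambda W^{-3}F(u,y).
\]
The oracle returns the slope of the first maximal affine piece in a fixed order, which compares the indices $(i,k)$ first. A piece of $F$ with slope $w$ in $y$ and $v$ in $u$ gives the subgradient
\begin{equation}\label{e:slope2}
W^{-3}\big(w,\ Aw+\lambda d^2v\big).
\end{equation}
The \emph{site} of a query $x$ is $p=(u,t)$, where $t=\|y\|_\infty$. Note that $\|u\|_\infty\le d^2$.

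\section{Main proofs}\label{s:proof}
We now prove Theorem~\ref{t:exact}. Put
\begin{equation}\label{e:N}
N=\Big\lfloor\frac{nK}{r+b+\log S}\Big\rfloor.
\end{equation}
It suffices to rule out protocols with $T\le nK(N+1)/100$. In this range $T,N\le S$. We bound the success probability on the random instance above, so we may fix the randomness of the protocol and of the quantizer. Let $\cE$ be the resulting family of at most $S2^b$ encoders.

From here on, a query consists of a point and any encoder in $\cE$, and its response is the message. The \emph{advantage} of a protocol in distinguishing two oracles is the total variation distance between its two transcripts. We write $o(1)$ for terms that vanish as $d\to\infty$, uniformly in the other parameters.

\paragraph{Step 1: Locality of the instance.}
\begin{lem}\label{l:local}
\begin{enumerate}
\item If $\|A\|\le d$, then $f$ is convex and $1$-Lipschitz, and every $\eps$-minimizer satisfies $h(u)\le0$.
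\item The outer term is strictly the largest if $t>4$, and it is not maximal if $t\le2$.
\item Let $t\le4$. Consider a maximal affine piece of $\max_{i,k}F_{i,k}$ that belongs to $F_{i,k}$ and uses the piece $(l,k')$ of $\tilde H$. Then
\[
t-y_i\le\eta^{60},\quad k\in\cC(\Pi p),\quad k'\in\cC(\eta^{-4}p),\quad l(u,y_i)\ge H(u,y_i)-\eta^{11}.
\]
The first two conclusions also hold when $\tilde H$ is replaced by zero or by one of its affine pieces.
\end{enumerate}
\end{lem}
\begin{proof}
On the zone $\|u\|_\infty\le2d^2$, $|t|\le5$, Lemma~\ref{l:cells} shows that $\cC(\eta^{-4}p)$ and $\cC(\Pi p)$ lie in the permitted index ranges. It also gives $0\le\tilde H-H\le\eta^2$ there.

We begin with part 3. Write $\df_k$ for $\df_k(\Pi(u,y_i))$. By Lemma~\ref{l:cells}, the three random terms in the bracket defining $F_{i,k}$ have total absolute value at most $\eta(\df_k+6n)$. Hence, for each $i$, a maximizing $k$ has $\df_k\le1/4$, and
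\begin{equation}\label{e:branch}
\Big|\max_kF_{i,k}-Wy_i-\tilde H(u,y_i)-\eta^{27}a(\Pi(u,y_i))\Big|\le6n\eta^{28}.
\end{equation}
On the zone, $\tilde H+\eta^{27}a\circ\Pi$ is Lipschitz in its last variable with constant $3d^2+\eta^{-32}\le W/2$. Comparing with an index for which $y_i=t$, we find that a maximizing $i$ has $t-y_i\le24n\eta^{28}/W\le\eta^{60}$.

Since $0\le\alpha\le1/4$, a maximal piece $(l,k')$ of $\tilde H$ at $(u,y_i)$ has $l\ge H-\eta^{11}$ and $\df_{k'}(\eta^{-4}(u,y_i))\le1/4$. Replacing $y_i$ by $t$ changes either deficit by at most $2\eta$. This proves part 3.

Taking $k=k'=0$ and $y_i=t$ shows that $\max_{i,k}F_{i,k}\ge h(u)\ge-1$ everywhere. By~\eqref{e:branch}, $\max_{i,k}F_{i,k}(u,0)\le h(u)+2\eta^2\le d^2$. Each $F_{i,k}$ is $2W$-Lipschitz in $y$ with respect to $\|\cdot\|_\infty$. Part 2 follows.

If $\|A\|\le d$, the vectors~\eqref{e:slope2} have norm at most $1$, and the point with $(u,y)=(u^*,0)$ lies in $\X$. By~\eqref{e:core}, an $\eps$-minimizer has $h(u)\le F(u,y)\le-0.3\eta+3\eta^2\le0$.
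\end{proof}

We use locality through the following coupling facts, proved in Appendix~\ref{a:rest}.

\begin{lem}\label{l:split}
\begin{enumerate}
\item Suppose an oracle is built from independent random variables. Suppose that a query inspects a set of variables determined by its site in $\R^{n+1}$, and that sites at $\ell_\infty$ distance more than $\rho$ inspect disjoint sets. Take a uniformly shifted grid of cubes of side $L$, unknown to the protocol. Let the \emph{split oracle} use an independent copy of the variables in each cube. With $T$ queries, the advantage in distinguishing the two oracles is at most $T^2(n+1)\rho/L$.
\item Let $(O_R)$ and $(O'_R)$ be two families of independent oracles. Suppose that, for each $R$, $T$ queries distinguish $O_R$ from $O'_R$ with advantage at most $\delta$. Then $T$ queries distinguish the two families with advantage at most $T\delta$.
\end{enumerate}
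\end{lem}

\paragraph{Step 2: A game in which noise differences are public.}
The game is specified by $A$, a finite family $\cE$ of $r$-bit encoders on $\R^{2n}$, finite sets $\cO,\cV\subset\R^n$ with $0\in\cV$, and integers $1\le N\le m$. The player knows these data. A vector $v$ and independent uniform points $z_1,\dots,z_m\in[0,1]^n$ are hidden. The player may interleave two kinds of moves.
\begin{itemize}
\item \emph{Open} the next label $j\le m$ by choosing $o_j\in\cO$ and $v_j\in\cV$. The player is then told $\Delta_j=z_j-z_1$.
\item \emph{Read} an open label $j$ with an encoder $E\in\cE$. The player is told
\[
E\big(o_j+z_j,\ A(o_j+z_j)+v_j+v\big).
\]
At most $N$ reads are allowed.
\end{itemize}

\begin{lem}\label{l:game}
Let $n\ge n_0$ and $\Gamma=\theta^{-n/100}$. Suppose that
\[
n,\ m,\ \max_{o\in\cO}|o|\le\theta^{-1/100},\quad\cV\subset[-\theta^6,\theta^6]^n,\quad|\cV|\le\Gamma,\quad(15m|\cE||\cO|2^r)^N\le\Gamma.
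\]
With probability at least $1-\theta^{n/20}$ over $A$, no player distinguishes any $v\in\cV$ from $v=0$ with advantage more than $19n^2\theta$.
\end{lem}

The hypotheses do not permit a union bound over the sequence $(v_j)$. The proof replaces these choices by random vectors, one at a time.

\begin{proof}
Consider a deterministic player who opens all labels, makes exactly $N$ reads, and then accepts or rejects. Its acceptance probability $P(v)$ is defined for every $v\in\R^n$. Put $\nu=\nu_{\theta^5}$. By Lemma~\ref{l:kernel}, for $v\in\cV$,
\begin{equation}\label{e:adv}
|P(v)-P(0)|\le17n^2\theta+2\max_{v'\in\cV}|(\nu*P)(v')|.
\end{equation}

\emph{Reduction to a second moment.} A \emph{record} lists the encoder, label, offset and message of each read. There are at most $\Gamma$ records. Fix a record and $v\in\cV$. The conditions that $z_j=z$ lies in the cube and produces the recorded messages for label $j$, when the total shift is $s$, have an indicator of the form
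\[
\Phi_j(z,s)=\phi_j\big(z,\ A(o_j+z)+s\big),
\]
where $\phi_j$ does not depend on $A$. For an unread label, $\Phi_j$ is the indicator of the cube. With $\Delta_1=0$, define
\[
X(\Delta;s_1,\dots,s_m)=\iint\prod_{j=1}^m\Phi_j(z+\Delta_j,\ v-\xi+s_j)\,dz\,\nu(d\xi).
\]

Feed the player the recorded messages. Its choice $v_j$ then becomes a function of $\Delta_1,\dots,\Delta_{j-1}$. Whether it follows the record and accepts becomes a function of $\Delta$ alone. The possible values of $(\Delta_2,\dots,\Delta_m)$ have volume $m^n$, because in each coordinate the $m$ choices of the smallest $z_j$ contribute volume $1$ each. By Cauchy--Schwarz, this record contributes at most $(m^nI_m)^{1/2}$ to $|(\nu*P)(v)|$, where
\[
I_j=\E_{s_{j+1},\dots,s_m}\int X(\Delta;v_1,\dots,v_j,s_{j+1},\dots,s_m)^2\,d\Delta.
\]
Here the $s_i$ are independent, with the density $\mathsf Q$ of Lemma~\ref{l:kernel} for $\rho=\theta^2$.

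\emph{Removing the player's choices.} If label $j$ is unread, then $I_j=I_{j-1}$. Otherwise fix $\Delta_1,\dots,\Delta_{j-1}$. Let $\Psi(s)\ge0$ be the result of the remaining integrations in $I_j$, with $s$ in place of $v_j$. Expand the square using integration variables $z$ and $z+w$, and put
\[
J_j(s;w,\xi,\xi')=\int\Phi_j(z,v-\xi+s)\,\Phi_j(z+w,v-\xi'+s)\,dz\ \in[0,1].
\]
Integration over $\Delta_j$, or over $z$ when $j=1$, produces this factor. Thus
\[
\Psi(s)=\int_{[-1,1]^n}\iint\omega(w,\xi,\xi')\,J_j(s;w,\xi,\xi')\,\nu(d\xi)\,\nu(d\xi')\,dw,
\]
where $\omega$ takes values in $[0,1]$ and does not depend on $s$. With convolution taken in $s$, define
\[
\mathrm{err}_j=\sum_{s\in\cV}\int_{[-1,1]^n}\iint\big|(\nu_{\theta^2}*J_j)(s;w,\xi,\xi')\big|\,|\nu|(d\xi)\,|\nu|(d\xi')\,dw.
\]
Since $\Psi\ge0$, part 3 of Lemma~\ref{l:kernel} gives
\[
\Psi(v_j)\le(\kappa_{\theta^2}*\Psi)(v_j)+\mathrm{err}_j\le15\int\Psi\,\mathsf Q+\mathrm{err}_j.
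\]
Integrating over the possible earlier differences gives $I_j\le15I_{j-1}+m^n\mathrm{err}_j$. Therefore
\begin{equation}\label{e:Im}
I_m\le15^N\Big(I_0+m^n\sum_{j\text{ read}}\mathrm{err}_j\Big).
\end{equation}
The right side does not depend on the player. As a function of $s$, $J_j$ has the form required in Lemma~\ref{l:smooth}. Hence
\[
\E_A\,\mathrm{err}_j\le16\cdot2^n|\cV|\,\theta^{n/4}\le\Gamma^2\theta^{n/4}.
\]

\emph{Random shifts.} Write $Y_j=A(o_j+z_j)+s_j$, taking $o_j=0$ for unread labels. The same expansion gives
\[
\E_AI_0=\int\!\!\int\!\!\iint\E\prod_j\phi_j(z_j,Y_j+v-\xi)\,\phi_j(z_j+w,Y_j+Aw+v-\xi')\ \nu(d\xi')\,\nu(d\xi)\,dz\,dw,
\]
where $z=(z_1,\dots,z_m)$ ranges over the product of cubes and $w$ over $[-1,1]^n$. Each $s_j$ has an independent Gaussian summand of standard deviation $\varsigma=\theta^2/(100n^3)$. Condition on its other summand and on all the $Y_j$. The rows of $A$ are then independent Gaussian vectors with common covariance
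\[
\Big(I+\varsigma^{-2}\sum_j(o_j+z_j)(o_j+z_j)^{\sf T}\Big)^{-1}\succeq\theta^6I.
\]
If $|w|\ge\theta$, the vector $Aw$ is therefore conditionally a spherical Gaussian with standard deviation at least $\theta^4$. By part 2 of Lemma~\ref{l:kernel}, the integral against $\nu(d\xi')$ is at most $Cn\,e^{-1/(4\theta^2)}$ in absolute value. It follows that
\[
\E_AI_0\le16(2\theta)^n+4\cdot2^nCn\,e^{-1/(4\theta^2)}\le\theta^{n/4}.
\]

\emph{Conclusion.} Each of $15^N$, $N$ and $m^n$ is at most $\Gamma$. So the right side of~\eqref{e:Im} has expectation at most $2\Gamma^5\theta^{n/4}$. Sum over records and over $v\in\cV$. This bounds $\max_{v\in\cV}|(\nu*P)(v)|$, for all players simultaneously, by a function of $A$ with expectation at most $\sqrt2\,\Gamma^5\theta^{n/8}=\sqrt2\,\theta^{0.075n}$. By Markov's inequality, that function exceeds $\theta$ with probability at most $\theta^{n/20}$. Now apply~\eqref{e:adv}.
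\end{proof}

\paragraph{Step 3: Few queries reveal almost nothing.}
The \emph{null oracle} is obtained from Section~\ref{ss:instance} by replacing $\tilde H$ with zero and omitting the outer term. It does not depend on $h$.

\begin{lem}\label{l:hide}
There is a set of \emph{good} matrices $A$, of probability $1-o(1)$, all satisfying $\|A\|\le d$, with the following property. For every good $A$ and every $h$, a protocol making $N$ queries with $t\le2$ distinguishes the true oracle from the null oracle with advantage at most $5S^{-2}$.
\end{lem}
\begin{proof}
We may assume $N\ge1$. Put $L=S^5$, $m=2n(n+2)N\le S^2$ and $\chi=\lambda d^2\eta^{-28}$.

\emph{Good matrices.} Let $\cV$ consist of the vectors $\chi\eta^{15}(k_1,\dots,k_n)$ with $|k|\le\eta^{-30}$, together with $\chi$ times every possible $u$-slope of a piece of $\tilde H$. This set does not depend on $h$. It lies in $[-\theta^6,\theta^6]^n$ and has at most $\eta^{-31n}$ elements.

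For an interval $I$ of $\lceil L^2\rceil+1$ integers meeting $[-\eta^{-30},\eta^{-30}]$, and for $\zeta\in[0,\eta]^m$, put
\[
\cO(I,\zeta)=\big\{\eta^{-28}\big(W+\eta^{-2}(\iota+\zeta_j)\big)e_i:\ \iota\in I,\ j\in[m],\ i\in\{\pm1,\dots,\pm n\}\big\}.
\]
This set has at most $S^{13}$ elements, each of norm at most $\eta^{-62}$. Since $\Gamma=2^{400nK}$, the choice~\eqref{e:N} satisfies the hypotheses of Lemma~\ref{l:game}. We apply that lemma to the encoders in $\cE$, precomposed with multiplication by $\eta^{28}W^{-3}$.

Call $A$ good if $\|A\|\le d$ and, for each $I$, the conclusion of Lemma~\ref{l:game} fails for at most an $\eta$ fraction of the vectors $\zeta$. There are at most $3\eta^{-30}$ intervals, and $\E\|A\|\le2\sqrt n$. By Markov's inequality, $A$ is good with probability $1-o(1)$.

\emph{One cube.} Consider queries for which $\Pi p$ lies in a fixed cube $R$ of side $L$. Replace $\tilde H$ by one affine piece $c_0+\ip{\bar v}u+v_0t$. We claim that $N$ queries distinguish the resulting oracle from the null oracle with advantage at most $2S^8\eta$.

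Let $t_R$ be the last coordinate of the center of $R$. Up to a constant common to all pieces, the term $v_0y_i$ has the same effect as the substitutions
\[
\zeta_{i,k}\mapsto\zeta_{i,k}+\eta^2v_0,\qquad\beta_{i,k}\mapsto\beta_{i,k}+\eta^2v_0(t_k-t_R).
\]
By Lemmas~\ref{l:cells} and~\ref{l:local}, at most $m$ pairs $(i,k)$ are inspected, and each has $|t_k-t_R|\le L$. Since $|v_0|\le3d^2$, we may remove this term at a cost of $6d^2Lm\eta\le S^8\eta$ in total variation.

A player in the game can simulate what remains. For inspected pairs, $k_{n+1}$ lies in one interval $I$ determined by $R$, by Lemma~\ref{l:cells}. The player draws $\beta_j,\zeta_j$ for $j\le m$ in advance. Whenever a pair $(i,k)$ is first inspected, it opens a new label $j$ for that pair, with
\[
o_j=\eta^{-28}\big(W+\eta^{-2}(k_{n+1}+\zeta_j)\big)e_i,\qquad v_j=\chi\eta^{15}(k_1,\dots,k_n).
\]
The identity of the maximal piece does not depend on $c_0$ or $\bar v$, and depends on the $z_j$ only through their differences. The player can therefore identify this piece and read its label. By~\eqref{e:slope2}, the message is the correct one for the hidden vector $v=\chi\bar v$, while $v=0$ gives the null oracle. As $A$ is good, the advantage is at most $19n^2\theta+\eta$. This proves the claim.

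\emph{All cubes.} Take a random grid of side $L$ in the coordinates $\Pi p$. Split the mask variables of both the true and the null oracle along this grid, leaving $\alpha$ unchanged. By Lemma~\ref{l:split}, each splitting costs at most $2N^2(n+1)^2/L\le2S^{-2}$.

Define an intermediate split oracle by replacing $\tilde H$, in each cube, with its maximal piece at the center. For every $\alpha$ and every grid, the claim and Lemma~\ref{l:split} put this oracle within $2S^9\eta$ of the split null oracle.

Call a cube \emph{kinked} if the two largest pieces of $\tilde H$ at its center differ by at most $6d^2L\eta^{12}$. In a cube that is not kinked, one piece is uniquely maximal within $\ell_\infty$ distance $L\eta^{12}$ of the center, in the coordinates $p$. By Lemma~\ref{l:local}, the intermediate and split true oracles agree on such a cube.

At a fixed center $p$, only pieces with $k'\in\cC(\eta^{-4}p)$ can come this close to the maximum. There are at most $(2nK+1)(n+2)\le S$ of them, and their offsets are independent and uniform on intervals of length $\eta^{11}/4$. So a fixed cube is kinked with probability at most $48S^2d^2L\eta\le S^8\eta$.

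Under the split null oracle, the queries are independent of $\alpha$ and meet a kinked cube with probability at most $S^9\eta$. Under the intermediate oracle this probability is therefore at most $3S^9\eta$. The total advantage is at most $4S^{-2}+5S^9\eta\le5S^{-2}$.
\end{proof}

\paragraph{Step 4: The core function needs many probes.}
A present node is \emph{near-active} at $u$ if its value is at least $h(u)-\eta^2$. A \emph{probe} at $u$ returns all near-active nodes and their offsets.

\begin{lem}\label{l:probes}
An algorithm making $J\le nK/100$ probes finds a point with $h(u)\le0$ with probability at most $1/10$.
\end{lem}
\begin{proof}
Given $u$, define a guess $\hat s_i\in\{\pm1\}^K$ recursively by $\hat s_{i,k}=\operatorname{sign}(u_i-c(\hat s_{i,<k}))$, with $\operatorname{sign}0=1$. If $\sigma$ has length $k$ and $|u_i-c(\sigma)|<4^{-k}$, the corresponding inequality holds for every prefix of $\sigma$. It follows that $\sigma$ is a prefix of $\hat s_i$. By~\eqref{e:core}, a successful output thus determines all $nK$ secret bits.

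Call a node $(i,\sigma)$ a \emph{candidate} at $u$ if $\sigma$ without its last bit is a prefix of $\hat s_i$. We need two facts.

First, near-active nodes are candidates. This is clear at level $1$. For a near-active node of level $k+1$ with parent $\sigma$, comparison with the parent gives
\[
\tfrac34\,4^{-k}|u_i-c(\sigma)|\le\big(\tfrac1{16}+\tfrac38\big)16^{-k}+\tfrac\eta{10}+\eta^2<\tfrac34\,16^{-k}.
\]

Second, the level-$k$ candidate that departs from $\hat s_i$ has a larger value than every deeper candidate in coordinate $i$. Indeed, put $\delta_k=|u_i-c(\hat s_{i,\le k})|$. Without its offset, this candidate has value $m_k=4^{-k}\delta_{k-1}+0.6\cdot16^{-k}$, and its sibling has no larger value. Since $\delta_k\le\delta_{k-1}+4^{-k}$, we have $m_{k+1}\le m_k-0.3\cdot16^{-k}$. The offsets cannot close this gap.

Let a \emph{single probe} return, with its offset, the present candidate of largest value that has not been returned before, if there is one. Run the algorithm with one single probe in place of each probe, computing its answers from the nodes returned so far.

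The answers are correct unless some near-active node remains unreturned after a single probe. Its value must then lie within $\eta^2$ below that of the returned node. Fix the secret strings, one present node, and all other offsets. Until this node is returned, the run agrees with the run in which it is ignored, and that run does not depend on its offset. At each step, failure confines this offset to an interval of length $\eta^2$. So the simulation fails with probability at most $10JnK\eta=o(1)$.

It remains to analyze single probes, and for this we may disclose all offsets. To answer one, examine the candidates in decreasing order of value, reading secret bits as needed, and stop at the first present one not returned before. Consider a candidate of level $k$ when it is reached. By the second fact, either it is already known to be absent, or its first $k-1$ bits are known to be correct. Thus at most one new bit is read for it, and reading a new bit ends the search with probability $1/2$.

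The expected number of bits read in all is at most $2J$, and unread bits remain uniform. The success probability is at most $4J/(nK)+2^{-nK/2}+o(1)\le1/10$.
\end{proof}

\paragraph{Step 5: Completing the proof.}
Fix a good $A$. We simulate the protocol using few probes. Take a random grid of side $\eta^3$ in the space of sites, and split both $\alpha$ and the mask variables along it. By Lemmas~\ref{l:cells}, \ref{l:local} and~\ref{l:split}, this changes the transcript by at most $2T^2(n+1)^2\eta=o(1)$ in total variation.

If a cube lies in $\{t\ge3/2\}$, Lemma~\ref{l:local} shows that no piece coming from $h$ is ever maximal there. We simulate such a cube exactly, without any probe.

Every other cube $R$ lies in $\{t\le2\}$. By Lemma~\ref{l:local}, a piece of $h$ used in $R$ is within $\eta^{11}$ of $h$ at the query. Node values are $\frac14$-Lipschitz with respect to $\|\cdot\|_\infty$, so its node is near-active at the center of $R$. One probe at the center therefore determines the law of the true oracle on $R$.

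Answer the first $N$ queries in $R$ using an independent null oracle. If another query arrives, make this probe. From then on, sample each response from its conditional law under the true oracle, given the earlier queries and responses in $R$. Respond arbitrarily if that history has probability zero.

After its first $N$ responses, the simulated cube has the same transition probabilities as the true one. Lemma~\ref{l:hide} therefore bounds the advantage against this cube by $5S^{-2}$, for any number of queries. By Lemma~\ref{l:split}, for every $h$ the entire simulation is within $5TS^{-2}+o(1)=o(1)$ of the true run.

The simulation makes at most $T/(N+1)\le nK/100$ probes. By Lemmas~\ref{l:local} and~\ref{l:probes}, the protocol finds an $\eps$-minimizer with probability at most $1/10+o(1)$. Since $A$ is good with probability $1-o(1)$, this contradicts success probability $2/3$ on every valid instance when $d\ge d_0$. Hence
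\[
T_0^*(\eps,r,b)>\frac{nK(N+1)}{100}\ge\frac{nK}{100}\max\Big\{1,\ \frac{nK}{r+b+\log S}\Big\}.
\]
As $nK=\Theta(d\ell)$, Theorem~\ref{t:exact} follows.\qed

\appendix
\section{Cutting planes with quantized subgradients: Proof of Theorem~\ref{t:upper}}\label{a:upper}
We use Gr\"unbaum's inequality~\cite{Gru60}: a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. The output is selected by an accuracy certificate, as in~\cite{NOR10}.

Let $x^*$ minimize $f$. Start from $\X_1=\X$, query the centroid $x_\tau$ of $\X_\tau$, and put $\X_{\tau+1}=\X_\tau\cap\{l_\tau\ge0\}$. We will choose affine functions $l_\tau$, with slopes of norm at most $2/\eps$, such that
\begin{equation}\label{e:cut}
\operatorname{vol}\X_{\tau+1}\le\tfrac34\operatorname{vol}\X_\tau,\qquad f(x_\tau)-f(x^*)\le2l_\tau(x^*)+\eps/2.
\end{equation}
After $O(d\ell)$ steps, $\max_{\X}\min_\tau l_\tau\le\eps/4$, since otherwise the remaining set would contain a copy of $\X$ scaled by $\eps^2/16$. By the minimax theorem, the protocol can find probability weights $\pi_\tau$ with $\sum_\tau\pi_\tau l_\tau\le\eps/4$ on $\X$. Then $\sum_\tau\pi_\tau x_\tau$ is an $\eps$-minimizer.

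For part 1, round $g_\tau$ to a point $\tilde g$ in a fixed $\eps/8$-net of the unit ball that avoids $0$. This takes $O(d\ell)$ bits, and $l_\tau(x)=\frac12\ip{\tilde g}{x_\tau-x}$ satisfies~\eqref{e:cut}. For part 2, repeat each query $O(1+d\ell/r)$ times and send the index of $\tilde g$ in consecutive blocks. If the same randomized encoder must be used at every step, send $r$ fresh random parities of the index instead.

For part 3, let $\|g\|_\tau=\max_{x\in\X_\tau}|\ip g{x-x_\tau}|$. We maintain $x^*\in\X_\tau$. If $\|g_\tau\|_\tau\le\eps/2$, the encoder signals that $x_\tau$ is an $\eps$-minimizer. Otherwise it rounds $g_\tau/\|g_\tau\|_\tau$ to a point $\tilde g$ in a $1/(20d)$-net, in the norm $\|\cdot\|_\tau$, of $\{g:\|g\|_\tau=1,\ |g|\le2/\eps\}$. Such a net needs at most $(1+40d)^d$ points.

Put $l_\tau(x)=\ip{\tilde g}{x_\tau-x}+1/(10d)$. Since $\eps/2<\|g_\tau\|_\tau\le2$,
\[
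l_\tau(x^*)\ge\frac{f(x_\tau)-f(x^*)-\eps/(40d)}{\|g_\tau\|_\tau}+\frac1{20d}\ge\frac{f(x_\tau)-f(x^*)}2\ge0.
\]
The range of $\ip{\tilde g}x$ on $\X_\tau$ has length at least $1$. Comparing with the cones over a section shows that its density under the uniform measure is at most $d$. The fraction of volume retained is thus at most $1-1/e+1/10<3/4$, which verifies~\eqref{e:cut}.\qed

\section{Remaining proofs for the main results}\label{a:rest}
\subsection{Proof of Lemma~\ref{l:kernel}}
Let $\mathsf F_R$ be the Fej\'er probability density, with Fourier transform $(1-|\xi|/R)_+$. Then $\kappa=((2n+1)\mathsf F_{2n+1}-\mathsf F_1)/(2n)$, so $\|\kappa\|_1\le1+1/n$. Bernstein's inequality states that $\|g'\|_1\le R\|g\|_1$ when $\hat g$ is supported in $[-R,R]$. This gives the derivative bounds, and the rest of part 1 follows from $(1+1/n)^n\le e$.

For part 2, take $\rho=1$ by scaling. The case $s<1$ is immediate. In one dimension, $g=\nu_1*\gamma_s$ has transform $(1-\hat\kappa)e^{-s^2\xi^2/2}$, which vanishes on $[-1,1]$. By Cauchy--Schwarz and Plancherel, $\|g\|_1\le\|\hat g\|_2+\|\hat g'\|_2\le Ce^{-s^2/4}$. Replacing one coordinate factor at a time gives the bound in $\R^{n'}$.

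For part 3, again take $\rho=1$, and let $g(x)=\sup_{|y|\le1/(12n^2)}|\kappa(x+y)|$. Then $\int g\le\|\kappa\|_1+\|\kappa'\|_1/(6n^2)\le1+2/n$. Let $\mathsf Q_0$ be proportional to $\prod_ig(x_i)$, whose integral is at most $e^2$. By Chebyshev's inequality, $\gamma_{1/(100n^3)}$ gives mass at least $1/2$ to $\{\|y\|_\infty\le1/(24n^2)\}$. Since $\kappa$ is even, $\mathsf Q(x)\ge|\kappa_1(v-x)|/(2e^2)$ for the stated $v$.\qed

\subsection{Proof of Lemma~\ref{l:cells}}
Let $k,k'\in\cC(p)$, and put $\Delta=k-k'$. Let $\bar\Delta\in\{0,1\}^{n+1}$ be $\Delta$ modulo $2$. The integer points $k^\pm=(k+k'\pm\bar\Delta)/2$ satisfy
\[
\tfrac12\big(q(\Delta)-q(\bar\Delta)\big)=a_{k^+}(p)+a_{k^-}(p)-a_k(p)-a_{k'}(p)<1.
\]
Each square in $q(\Delta)$ is at least the corresponding square in $q(\bar\Delta)$. It is larger by at least $4$ if the integer being squared has absolute value at least $2$. Hence all $|\Delta_j|$ and $|\Delta_j-\Delta_{j'}|$ are at most $1$, so $\Delta$ or $-\Delta$ lies in $\{0,1\}^{n+1}$. The members of $\cC(p)$ therefore have distinct coordinate sums, differing by at most $n+1$. This gives $|\cC(p)|\le n+2$.

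The bounds on $a(p)$ and $|k-k'|$ follow from $q(0)=0$ and $\nabla^2q\succeq I$. The last inequality follows from
\[
a_{k\pm e_j}(p)-a_k(p)=\pm(p_j-\partial_jq(k))-(n+1)/2.\qed
\]

\subsection{Proof of Lemma~\ref{l:split}}
For part 1, sample each variable when it is first inspected. The two runs can be coupled until two queried sites within distance $\rho$ lie in different cubes. In the unsplit run the sites are independent of the grid, which separates any such pair with probability at most $(n+1)\rho/L$. Take a union bound over pairs.

For part 2, let the $j$th hybrid use $O'_R$ for the first $j$ distinct indices visited and $O_R$ for the others. Consecutive hybrids agree until the $j$th index is chosen. Given the history at that time, the rest of the run is a protocol against one oracle, with all other oracles simulated internally. Each of the $T$ steps therefore costs at most $\delta$.\qed

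\begin{thebibliography}{99}
\bibitem{ACMT21} J.~Acharya, C.~L.~Canonne, P.~Mayekar and H.~Tyagi, ``Information-constrained optimization: can adaptive processing of gradients help?'' arXiv:2104.00979, 2021.
\bibitem{AGLTV17} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka and M.~Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' \emph{NeurIPS}, 2017.
\bibitem{BNS92} L.~Babai, N.~Nisan and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, 1992.
\bibitem{BJKM23} A.~Basu, H.~Jiang, P.~Kerger and M.~Molinaro, ``Information complexity of mixed-integer convex optimization,'' arXiv:2308.11153, 2023.
\bibitem{BKM25} A.~Basu, P.~Kerger and M.~Molinaro, ``Tight lower bounds for binary first-order oracles for convex optimization,'' arXiv:2511.02082, 2025.
\bibitem{BGP17} G.~Braun, C.~Guzm\'an and S.~Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
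\bibitem{Gla63} G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol.~13, 1963.
\bibitem{Gru60} B.~Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.
\bibitem{Ker26} P.~Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.
\bibitem{KR11} B.~Klartag and O.~Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' \emph{STOC}, 2011.
\bibitem{MSSV22} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant, ``Efficient convex optimization requires superlinear memory,'' arXiv:2203.15260, 2022.
\bibitem{MT19} P.~Mayekar and H.~Tyagi, ``RATQ: A universal fixed-length quantizer for stochastic optimization,'' arXiv:1908.08200, 2019.
\bibitem{MT20} P.~Mayekar and H.~Tyagi, ``Limits on gradient compression for stochastic optimization,'' arXiv:2001.09032, 2020.
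\bibitem{MNS26} M.~Menart, A.~Nikolov and O.~Shamir, ``Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory,'' arXiv:2607.24827, 2026.
\bibitem{Mur03} K.~Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{NOR10} A.~Nemirovski, S.~Onn and U.~G.~Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, 2010.
\bibitem{NY83} A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PS00} Y.~Peres and W.~Schlag, ``Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions,'' \emph{Duke Math. J.}, vol.~102, 2000.
\bibitem{SYKM17} A.~T.~Suresh, F.~X.~Yu, S.~Kumar and H.~B.~McMahan, ``Distributed mean estimation with limited communication,'' \emph{ICML}, 2017.
\bibitem{VWW20} S.~S.~Vempala, R.~Wang and D.~P.~Woodruff, ``The communication complexity of optimization,'' \emph{SODA}, 2020; arXiv:1906.05832.
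\bibitem{WS19} B.~Woodworth and N.~Srebro, ``Open problem: The oracle complexity of convex optimization with limited memory,'' arXiv:1907.00762, 2019.
\bibitem{ZZQL26} H.~Zhang, C.~Zhang, Z.~Qi and Z.~Lin, ``Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization,'' arXiv:2607.16558, 2026.
\end{thebibliography}
\end{document}
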